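\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\ou}{\overline{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Boundary LMI conditions reducing global to local stability in stochastic delayed Lotka-Volterra models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an $n$ species Lotka-Volterra system with discrete and distributed delays, whose growth rates carry noise proportional to the deviation from the positive equilibrium. Kiss and Gyurkovics proved almost sure global stability under an LMI that imposes a Lyapunov inequality on the whole state space. We show that inequalities on the boundary of the positive orthant, together with a condition at infinity, make global stability equivalent to local stability. This holds if the noise matrix is nonsingular or the noise-free system is uniformly attracting. The inequalities can be tested by LMIs, and the convergence is exponential if the linearization is exponentially stable in some moment. These hypotheses are strictly weaker than the earlier LMI. Under a growth condition on the noise, the criterion also applies to bounded measurable delays. For one species with nonzero noise, global stability holds exactly when the equilibrium is locally stable and the stochastic growth rate at zero density is nonnegative.
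\end{abstract}
\end{frontmatter}

\section{Introduction}

Lotka-Volterra equations are a basic description of interacting populations \cite{HS}, and realistic versions of them include both time lags and environmental noise \cite{Mao}. Consider the $n$ species model
\begin{equation}\label{LV}
du_i=u_i\Big\{\Big[\rho_i-\sum_{j=1}^n\big(a_{ij}u_j+a^d_{ij}u^d_{ij}+a^D_{ij}u^D_{ij}\big)\Big]dt+\sum_{j=1}^n\sigma_{ij}(u_j-u_j^*)\,dw_i\Big\},
\end{equation}
$i=1,\dots,n$, where $w$ is a standard $n$-dimensional Brownian motion with respect to a filtration $\{\mathcal F_t\}$, and
\[
u^d_{ij}(t)=u_j(t-\tau_{ij}(t)),\qquad u^D_{ij}(t)=\int_0^{\ot_{ij}}e^{-\alpha_{ij}v}u_j(t-v)\,dv .
\]
Here $\alpha_{ij}\ge0$, $\ot_{ij}>0$, and the delays $\tau_{ij}:[0,\infty)\to[0,\ot_{ij}]$ are deterministic Borel functions. Put
\[
\ot=\max_{i,j}\ot_{ij},\qquad \beta_{ij}=\int_0^{\ot_{ij}}e^{-\alpha_{ij}v}dv,\qquad \tilde a_{ij}=a_{ij}+a^d_{ij}+\beta_{ij}a^D_{ij},
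\]
and let $A,A^d,A^D,\tilde A,\sigma$ be the corresponding real matrices. The equilibrium $u^*\in\R^n_+=(0,\infty)^n$ satisfies $\tilde Au^*=\rho$. If $\tau_{ij}$ is known to be differentiable with $\dot\tau_{ij}\le\ot^d_{ij}<1$, we set $\theta_{ij}=1-\ot^d_{ij}$. Otherwise we set $\theta_{ij}=0$.

We write $x=u-u^*$, $u_t=u(t+\cdot)|_{[-\ot,0]}$, and $\|\cdot\|$ for the supremum norm. Each initial condition $u_{t_0}=\varphi\in C([-\ot,0],\R^n_+)$, $t_0\ge0$, determines a unique solution up to a possible explosion time. It is positive until that time, because its components are stochastic exponentials. We call $u^*$ \emph{locally stable} if for every $\varepsilon>0$ there is a $\delta>0$, independent of $t_0$, such that
\[
\Pp\Big(\sup_{t\ge t_0}|x(t)|\le\varepsilon,\ \lim_{t\to\infty}x(t)=0\Big)\ge1-\varepsilon\qquad\text{whenever }\|x_{t_0}\|\le\delta .
\]
We call it \emph{globally stable} if, in addition, every solution is global and converges to $u^*$ almost surely.

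Global stability conditions for models of this kind were obtained by Lyapunov methods in \cite{MYZ,Liu,XLW}. The closest result, and the most general one known to us for \eqref{LV}, is the linear matrix inequality (LMI) of Kiss and Gyurkovics \cite[Theorem 2]{KG}. It requires all $\theta_{ij}>0$, and it can be feasible only if
\begin{equation}\label{dom}
a_{ii}>|a^d_{ii}|/\sqrt{\theta_{ii}},\qquad i=1,\dots,n,
\end{equation}
however short the delays are (see Remark \ref{rem1}). Delay-dependent tests are available for linear systems and for local stability (e.g. \cite{DCC,FS,Sh}), but they give no global information by themselves.

\emph{The purpose of this paper is
\begin{itemize}
\item to give a condition on $\sigma$ under which the solutions of \eqref{LV} are global for all bounded measurable delays;
\item to give conditions, weaker than the LMI of \cite{KG}, under which local stability of $u^*$ implies global stability.
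\end{itemize}}

The plan of combining local stability with recurrence is due to Khasminskii \cite[Ch.~5]{Kh} for diffusions. Our treatment of the boundary builds on average Lyapunov functions and Jansen's permanence test \cite{HS,Ja}, and on the occupation measure method of stochastic persistence \cite{Be,HN}. That method was extended to time-homogeneous delay equations in \cite{NNY,FoSt}, where persistence is derived from conditions on the invariant measures of the boundary. Invariant measures of a stochastic Wright equation are studied in \cite{BGV}. In our setting the equation is not time-homogeneous, the noise degenerates on hyperplanes through $u^*$, and convergence to $u^*$ is required. The new ingredients are a moment bound of order greater than one for measurable delays, an accessibility lemma for this degenerate noise, and explicit inequalities on the boundary faces.

\section{Main results}

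The letters $C,c$ denote positive constants that may change from line to line. The \emph{drift} of a process is the coefficient of $dt$ in its It\^o differential. Let
\[
u^Z_{ij}(t)=\int_0^{\ot_{ij}}\Big(1-\frac v{\ot_{ij}}\Big)e^{-\alpha_{ij}v}u_j(t-v)\,dv,\qquad \xi=(u,u^d,u^D,u^Z).
\]
Thus $\xi(t)$ lies in the cone $\mathcal C=[0,\infty)^{n+3n^2}$. Let $\xi^*$ be its value at the equilibrium, and write $\xi-\xi^*=(x,x^d,x^D,x^Z)$. Denote the square bracket in \eqref{LV} by $f_i(\xi)$. Then
\begin{equation}\label{log}
d\ln u_i=\ell_i(\xi)\,dt+(\sigma x)_i\,dw_i,\qquad \ell_i(\xi)=f_i(\xi)-\tfrac12(\sigma x)_i^2 .
\end{equation}

We begin with global existence, under the growth condition
\begin{equation}\label{N}
\sum_{i=1}^nv_i^2(\sigma v)_i^2>0\qquad\text{for all } v\in[0,\infty)^n\setminus\{0\}.
\end{equation}
It holds if $\sigma_{ii}>0$ and $\sigma_{ij}\ge0$, as is assumed in \cite[Theorem 1]{KG}. That such noise prevents explosion goes back to \cite{MMR}. A measurable delay may sample the solution at a single instant for a whole interval of time, so time averages no longer suffice and we need a bound at each fixed time.

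\begin{thm}\label{thm1}
Assume \eqref{N}. Then there is a $\nu>1$ such that every solution of \eqref{LV} is almost surely global and positive, and
\begin{equation}\label{mom}
\sup_{t\ge t_0}\E|u(t)|^\nu<\infty,\qquad \sup_{T\ge1}\frac1T\int_{t_0}^{t_0+T}\E|u(t)|^{2\nu}dt<\infty .
\end{equation}
\end{thm}

\begin{proof}
Take $t_0=0$ and $S=\sum u_i$. The drift of $S$ is at most $CS(1+|\xi|)$ in modulus, and $d\langle S\rangle=\Gamma\,dt$ with $\Gamma=\sum u_i^2(\sigma x)_i^2$. By \eqref{N} and homogeneity there are $S_0,\lambda,\Lambda>0$ such that $g:=\Gamma/S^4\in[\lambda,\Lambda]$ for $S\ge S_0$. For $S\le S_0$ we have $\Gamma\le CS^2$. Define
\[
F(z)=\frac1z\int_0^ze^{-v^2/\lambda}dv+\frac{\varepsilon}{1+z^2},\qquad \mathcal D_gF=(zF)'+\frac gz(zF)'' .
\]
Direct computation gives
\[
\mathcal D_gF=\Big(1-\frac{2g}\lambda\Big)e^{-z^2/\lambda}+\varepsilon\Big[\frac{1-z^2}{(1+z^2)^2}+\frac{2g(z^2-3)}{(1+z^2)^3}\Big].
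\]
Uniformly in $g\in[\lambda,\Lambda]$, the first term is at most $-e^{-z^2/\lambda}$, while the square bracket is bounded and is asymptotic to $-z^{-2}$ at infinity. Hence we can fix $\varepsilon>0$ so that $\mathcal D_gF\le-c(1+z)^{-2}$ for all $z>0$ and all such $g$. Also $F\ge c(1+z)^{-1}$ and $|F^{(k)}|\le C(1+z)^{-1-k}$ for $k=0,1,2$. We can therefore fix $\nu\in(1,3/2)$ such that
\begin{equation}\label{super}
\mathcal D_gF+g(\nu-1)(F')^2/F\le0\qquad(z>0,\ \lambda\le g\le\Lambda).
\end{equation}

Given $T>0$, put $s=T-t$, $z=1/(S\sqrt s)$, $\psi(t,S)=s^{-1/2}F(z)$ and $\phi=\psi^\nu$. Then
\[
\psi\le C\min(S,s^{-1/2}),\qquad S|\phi_S|+S^2|\phi_{SS}|\le C\phi\le Cs^{-1/2}S^{\nu-1},
\]
and $\psi\to\frac12\sqrt{\pi\lambda}\,S$ as $t\uparrow T$. Moreover,
\[
\partial_t\phi+\tfrac12\Gamma\phi_{SS}=\tfrac\nu2\psi^{\nu-1}s^{-3/2}\big[\mathcal D_gF+g(\nu-1)(F')^2/F\big].
\]
For $S\ge S_0$ this is nonpositive by \eqref{super}. For $S\le S_0$ and $s\le\delta$ with $\delta\le1$ small, $z$ is so large that $(zF)'<0$. Then $\partial_t\phi\le0$ and $\Gamma|\phi_{SS}|\le C$. Thus, for $s\le\delta$, the drift of $\phi(t,S(t))$ is at most $Cs^{-1/2}(1+|\xi|^\nu)$, with $C$ independent of $\delta$ and $T$.

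For large $N$ let $\zeta_N=\inf\{t\ge0:S(t)\ge N\}$ and
\[
m_N=\sup_{t\ge-\ot}\E[S(t)^\nu;\,t<\zeta_N]\le N^\nu .
\]
Since the delays are deterministic, $\E[|\xi(t)|^\nu;\,t<\zeta_N]\le Cm_N$. Apply It\^o's formula to $\phi$ from time $\max(0,T-\delta)$, stop at $\zeta_N$, and let $t\uparrow T$. Fatou's lemma gives
\[
\E[S(T)^\nu;\,T<\zeta_N]\le C\big(\delta^{-\nu/2}+S(0)^\nu\big)+C\sqrt\delta\,(1+m_N).
\]
Choosing $\delta$ with $C\sqrt\delta\le1/2$, we see that $m_N$ is bounded independently of $N$.

Finally, $0<2\nu-2<1$, so by Young's inequality the drift of $(1+S)^{2\nu-2}$ is at most
\[
C(1+S)^{2\nu-2}(1+|\xi|)-c(1+S)^{2\nu}\le C(1+|\xi|^\nu)-cS^{2\nu}.
\]
Hence
\[
(1+N)^{2\nu-2}\,\Pp(\zeta_N\le T)+c\,\E\int_0^{T\wedge\zeta_N}S^{2\nu}dt\le C(1+T).
\]
Letting $N\to\infty$ proves all assertions.
\end{proof}

To state the stability theorem we use the integral part of the functional of \cite{KG}. Let $q_{ij},r_{ij},s_{ij}\ge0$, with $q_{ij}=0$ if $\theta_{ij}=0$, and put
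\begin{align*}
W(t)=\sum_{i,j}\Big\{&q_{ij}\int_{t-\tau_{ij}(t)}^tx_j(v)^2dv+r_{ij}\int_0^{\ot_{ij}}(\ot_{ij}-v)e^{-2\alpha_{ij}v}x_j(t-v)^2dv\\
&+\frac{s_{ij}}{\ot_{ij}}\int_0^{\ot_{ij}}\Big(\int_0^ve^{-\alpha_{ij}\eta}x_j(t-\eta)\,d\eta\Big)^2dv\Big\}.
\end{align*}
By the Wirtinger and Jensen inequalities, $\dot W\le\Pi(\xi)$ along any continuous function $x$ (see \cite[(20), (22), (25)]{KG}), where
\begin{align*}
\Pi=\sum_{i,j}\Big\{&q_{ij}\big[x_j^2-\theta_{ij}(x^d_{ij})^2\big]
+s_{ij}\Big[2x_jx^Z_{ij}-\frac{(x^D_{ij})^2}{\ot_{ij}}-2\alpha_{ij}(x^Z_{ij})^2\Big]\\
&+r_{ij}\Big[\ot_{ij}x_j^2-\frac{(x^D_{ij})^2+3(x^D_{ij}-2x^Z_{ij})^2}{\ot_{ij}}-4\alpha_{ij}(x^Z_{ij})^2\Big]\Big\}.
\end{align*}
For $p_i,b_i\ge0$ define
\begin{equation}\label{V}
V=\sum_i(p_iu_i-b_i\ln u_i)+W,\qquad \Phi(\xi)=\sum_i\big(p_iu_if_i-b_i\ell_i\big)+\Pi .
\end{equation}
Then $\Phi$ is a polynomial of degree at most two, and the drift of $V$ is at most $\Phi(\xi)$.

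For a proper subset $I\subsetneq\{1,\dots,n\}$, possibly empty, define the face
\[
F_I=\{\xi\in\mathcal C:\ u_j=u^d_{ij}=u^D_{ij}=u^Z_{ij}=0\text{ for all $i$ and all }j\notin I\}.
\]
Let $\mathcal H$ consist of the nonnegative linear combinations of the following affine functions of $\xi$:
\begin{itemize}
\item[(h1)] $u_j-\theta_{ij}u^d_{ij}$ and $\pm(u^D_{ij}-\beta_{ij}u_j)$, and also $\pm(u^d_{ij}-u_j)$ if $\tau_{ij}$ is constant;
\item[(h2)] $\ou_j-u_j$ and $\ou_j-u^d_{ij}$, where $\ou_j=\rho_j/a_{jj}$, for those $j$ for which $a_{jj}>0$ and the $j$th rows of $A,A^d,A^D$ are nonnegative.
\end{itemize}
For $R\ge1$ let $K_R$ be the set of $\varphi\in C([-\ot,0],\R^n_+)$ with $\varphi_i(\cdot)\le R$ and $\varphi_i(0)\ge1/R$ for all $i$. We shall use three conditions, concerning accessibility, the boundary and the linearization.

\medskip\noindent{\bf(A)} Either $\det\sigma\ne0$, or the noise-free system is \emph{uniformly attracting}. The latter means that for all $R,\delta$ there are $T,R'$ with the following property: every solution of \eqref{LV} with $\sigma$ replaced by $0$, $t_0\ge0$ and $\varphi\in K_R$ satisfies $\|x_{t_1}\|\le\delta$ for some $t_1\in[t_0,t_0+T]$, and $|u|\le R'$ on $[t_0,t_1]$.

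\medskip\noindent{\bf(B)} There are $p_i,b_i,q_{ij},r_{ij},s_{ij}$ as above and, for each proper subset $I$, numbers $k^I_i\in\R$ and a function $h_I\in\mathcal H$ such that
\begin{equation}\label{face}
\Phi+\sum_{i\in I}k_i^I\ell_i+h_I\le-1\qquad\text{on }F_I .
\end{equation}
In addition, one of the following holds:
\begin{itemize}
\item[(B1)] the homogeneous quadratic part of $\Phi$ is negative on $\mathcal C\setminus\{0\}$;
\item[(B2)] $\sigma$ satisfies \eqref{N}, and $p_ia^d_{ij}\ge0$ whenever $\theta_{ij}=0$.
\end{itemize}

\noindent{\bf(L)} There are $\kappa\in(0,2]$ and $C,c>0$ such that the solutions of
\begin{equation}\label{lin}
dy_i=u_i^*\Big\{-\sum_j\big(a_{ij}y_j+a^d_{ij}y^d_{ij}+a^D_{ij}y^D_{ij}\big)dt+(\sigma y)_i\,dw_i\Big\}
\end{equation}
with deterministic initial data satisfy $\E\|y_t\|^\kappa\le Ce^{-c(t-t_0)}\|y_{t_0}\|^\kappa$ for $t\ge t_0\ge0$.

\medskip
By Doob's inequality, exponential mean square stability of \eqref{lin}, uniform in $t_0$, gives (L) with $\kappa=2$. So any LMI test for the latter property can be used.

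Condition (B) can be tested by LMIs as well. Let $\hat\xi$ consist of the number $1$ followed by the free coordinates of $F_I$. The left side of \eqref{face} is $\hat\xi^TM_I\hat\xi$ and the quadratic part of $\Phi$ is $\xi^TM\xi$, where the symmetric matrices $M_I,M$ are linear in the unknowns. Hence \eqref{face} and (B1) follow, respectively, from
\begin{equation}\label{LMI}
M_I+\operatorname{diag}\{1,0,\dots,0\}+N_I\preceq0,\qquad M+N\prec0,
\end{equation}
with symmetric, entrywise nonnegative matrices $N_I,N$.

\begin{thm}\label{thm2}
Assume (A) and (B). Then every solution of \eqref{LV} is almost surely global and positive, and $u^*$ is globally stable if and only if it is locally stable. If (L) also holds, then $u^*$ is globally stable and there is a $\gamma>0$ such that every solution satisfies
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\ln|u(t)-u^*|\le-\gamma\qquad\text{almost surely.}
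\end{equation}
\end{thm}

The proof rests on three lemmas.

\begin{lem}\label{access}
Assume (A). For all $R\ge1$ and $\delta>0$ there is a $c>0$ such that
\[
\Pp(\|x_t\|\le\delta\text{ for some }t\ge t_0)\ge c\qquad\text{for all }t_0\ge0,\ \varphi\in K_R .
\]
\end{lem}

\begin{proof}
\emph{Case 1: $\det\sigma\neq0$.} Let $K=\{x:1/R\le x_i+u_i^*\le R\text{ for all }i\}$ and
\[
\Psi_0(x)=\Big(\sum_i\big[(x_i^+/R)^m+(x_i^-/u_i^*)^m\big]\Big)^{2/m},\qquad \Psi(x)=\Psi_0(x)+x^TQx .
\]
Fix $m\ge3$ so large that $\max_K\Psi_0<1$. For small positive definite $Q$ we still have $\max_K\Psi<1$, and $\{\Psi\le1\}$ is a compact subset of $\R^n_+-u^*$. The function $\Psi$ is $C^2$ off the origin and positively homogeneous of degree two, so $\Psi^2\in C^2(\R^n)$. We claim that $Q$ can be chosen so that
\begin{equation}\label{trans}
\sum_i(\partial_i\Psi(x))^2(\sigma x)_i^2>0\qquad\text{for all }x\ne0 .
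\end{equation}
Suppose that \eqref{trans} fails at a unit vector $x$, and let $J=\{i:(\sigma x)_i\ne0\}\ne\emptyset$. Then $x$ lies on the unit sphere $S_J$ of the $|J|$-dimensional subspace $\{x:(\sigma x)_i=0\text{ for }i\notin J\}$, and
\[
\partial_i\Psi_0(x)+2(Qx)_i=0,\qquad i\in J .
\]
The map $Q\mapsto Qx$ takes the space $\mathrm{Sym}$ of symmetric matrices onto $\R^n$. So these $|J|$ equations define a $C^1$ submanifold of $S_J\times\mathrm{Sym}$ of dimension $\dim\mathrm{Sym}-1$. Its projection to $\mathrm{Sym}$ has measure zero. There are finitely many $J$, and the claim follows.

Choose $\eta\in(0,1)$ such that $\Psi(x)^2\le\eta$ implies $|x|\le\delta$. Let $a(t)$ decrease linearly from $1$ to $\eta$ on $[t_0,t_0+1]$ and equal $\eta$ afterwards. Put $Y(t)=a(t)-\Psi(x(t))^2$, and let $\zeta$ be the first zero of $Y$. Then $Y\le1$ and $Y(t_0)\ge c_0:=1-\max_K\Psi^2>0$.

Before $\zeta$ the vector $\xi$ is bounded, so the drift of $Y$ is bounded in modulus by some $C_1$. If $0\le Y\le\eta/2$, then $\eta/2\le\Psi^2\le1$, and \eqref{trans} gives $d\langle Y\rangle/dt\ge c_1>0$. These constants do not depend on $t_0$ or $\varphi$. For $\Lambda=\max(C_1^2/c_1,\,4C_1/\eta)$ we obtain
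\[
\Lambda Y^2-2C_1Y+d\langle Y\rangle/dt\ge0\qquad\text{before }\zeta .
\]
Thus $e^{\Lambda(t-t_0)}Y(t)^2$, stopped at $\zeta$, is a submartingale, and
\[
\Pp(\zeta>t_0+1+\ot)\ge c_0^2e^{-\Lambda(1+\ot)} .
\]
On this event $\|x_{t_0+1+\ot}\|\le\delta$.

\emph{Case 2: the noise-free system is uniformly attracting.} Let $\hat u$ be its solution with the same initial data, and let $t_1,T,R'$ correspond to $R$ and $\delta/2$. Put $e(t)=\max_i|\ln u_i(t)-\ln\hat u_i(t)|$. Stop all processes at $t_1$, or when $e$ reaches $1$ if that happens earlier. Then $|u-\hat u|\le Ce$, and the orthogonal martingales $M_i=\int_{t_0}^{\cdot}(\sigma x)_i\,dw_i$ satisfy $\langle M_i\rangle\le C_2$. By \eqref{log} and Gronwall's lemma,
\[
\sup e\le C\max_i\sup|M_i-\tfrac12\langle M_i\rangle| .
\]
By Knight's theorem \cite[Ch.~V, \S1]{RY}, $M_i=B_i(\langle M_i\rangle)$ with independent Brownian motions $B_i$ on an enlarged probability space. The event that $|B_i(v)-v/2|\le\eta$ for all $i$ and all $v\le C_2$ has a positive probability depending only on $n,\eta,C_2$. For small $\eta=\eta(R,\delta)$, this event excludes early stopping and gives $\|x_{t_1}\|\le\delta$.
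\end{proof}

The next lemma is a form of the classical principle of stability in the first approximation (cf. \cite{Kh,Sh}). We prove it because our delays are only measurable.

\begin{lem}\label{local}
Assume (L). There are $\gamma,C>0$ such that, for all small $\varepsilon>0$ and all $t_0$,
\[
\Pp\big(|x(t)|\le\varepsilon e^{-\gamma(t-t_0)}\text{ for all }t\ge t_0\big)\ge1-C\big(\|x_{t_0}\|/\varepsilon\big)^\kappa .
\]
Moreover, (L) is preserved under sufficiently small changes of $\sigma$.
\end{lem}

\begin{proof}
Choose $T\ge\ot$ such that $\E\|y_{t_0+T}\|^\kappa\le\frac18\|y_{t_0}\|^\kappa$. The equation for $x$ is \eqref{lin} with the factor $u_i^*$ replaced by $u_i^*+x_i$. For $\eta\le1$, let $\tilde x$ solve the equation with the factor $u_i^*+\max(-\eta,\min(\tilde x_i,\eta))$, and take $\tilde x_{t_0}=y_{t_0}=x_{t_0}$. Doob's inequality and Gronwall's lemma give
\[
\E\sup_{[t_0,t_0+T]}|\tilde x|^2\le C\|x_{t_0}\|^2,\qquad \E\sup_{[t_0,t_0+T]}|\tilde x-y|^2\le C\eta^2\|x_{t_0}\|^2 .
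\]
For small $\eta$ it follows that
\[
\E\|\tilde x_{t_0+T}\|^\kappa\le2\big(\tfrac18+C\eta^\kappa\big)\|x_{t_0}\|^\kappa\le\tfrac12\|x_{t_0}\|^\kappa .
\]
Iterate by the Markov property and sum over consecutive intervals of length $T$. If $e^{\kappa\gamma T}<2$, this yields
\[
\E\sup_{t\ge t_0}e^{\kappa\gamma(t-t_0)}|\tilde x(t)|^\kappa\le C\|x_{t_0}\|^\kappa .
\]
Since $x=\tilde x$ until $|\tilde x|$ reaches $\eta$, Markov's inequality proves the first assertion for $\varepsilon<\eta$. The same estimates hold if $\tilde x$ solves \eqref{lin} with a noise matrix within distance $\eta$ of $\sigma$. This proves the second assertion.
\end{proof}

Call a path \emph{recurrent} if it is global and there is an $R$ such that $u_t\in K_R$ for arbitrarily large $t$.

\begin{lem}\label{recur}
Assume (B). Then almost every path of every solution is recurrent.
\end{lem}

\begin{proof}
Take $t_0=0$, and extend $u$ as a constant to the left of $-\ot$.

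\emph{Step 1: a priori bounds.} We show that the solution is global and that, for some $\nu>1$,
\begin{equation}\label{avg}
\sup_{T\ge1}\frac1T\int_0^T\E\big[|u|^2+|\xi|^\nu+(\Phi(\xi)^+)^\nu\big]dt<\infty .
\end{equation}
Under (B1) we have $\Phi\le C-c|\xi|^2$ on $\mathcal C$. At the unit vector belonging to $u_i$, the quadratic part of $\Phi$ is at least $-p_ia_{ii}$. Hence $p_i>0$ and $V\ge c|u|-C$. It\^o's formula for $V$, stopped when $|u|$ reaches a large level, gives nonexplosion and \eqref{avg} with $\nu=2$.

Under (B2) we use Theorem \ref{thm1}. It shows that $\E|\xi(t)|^\nu$ is bounded. The coordinates $u_j,u^D_{ij},u^Z_{ij}$ have bounded time averages of their moments of order $2\nu$. So has $u^d_{ij}$ if $\theta_{ij}>0$, by the substitution $t\mapsto t-\tau_{ij}(t)$. If $\theta_{ij}=0$, then $u^d_{ij}$ enters $\Phi$ only through $(b_i-p_iu_i)a^d_{ij}u^d_{ij}\le Cu^d_{ij}$. Thus \eqref{avg} holds again.

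For $\Delta>0$ put $\omega_\Delta(t)=\max_i\max_{0\le v\le\Delta}|\ln u_i(t)-\ln u_i(t-v)|$. Since $|\ell_i|\le C(1+|u|^2+|\xi|)$, formula \eqref{log}, Doob's inequality and the bounds on $|u|^2$ and $|\xi|^\nu$ in \eqref{avg} give
\begin{equation}\label{osc}
\sup_{T\ge1}\frac1T\int_0^T\E\,\omega_\Delta(t)\,dt<\infty .
\end{equation}

\emph{Step 2: an occupation measure.} Fix $t_1\ge0$ and $B\in\mathcal F_{t_1}$, and write
\[
[Y]_T=\frac1T\int_{t_1}^T\E\big(1_BY(t)\big)dt .
\]
By \eqref{avg} there are a sequence $T\to\infty$ and a measure $\mu$ on $\mathcal C$, of mass $\Pp(B)$, such that $[g(\xi)]_T\to\int g\,d\mu$ for bounded continuous $g$. All limits in $T$ below are taken along this sequence. By uniform integrability, the convergence extends to $g=\Phi^+$ and to continuous $g$ with $|g|\le C(1+|\xi|)$. Furthermore,
\begin{equation}\label{mubound}
\int\big(|u|^2+|\xi|+(\Phi^+)^\nu\big)d\mu\le C,
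\end{equation}
with $C$ independent of $t_1$ and $B$.

The process $\sum p_iu_i+W$ is nonnegative, and the positive part of its drift is integrable on bounded time intervals. The martingale part of $\ln u_i$ is square integrable. Hence $V(t_1)$ is integrable, and localization and Fatou's lemma give
\[
\E(1_BV(T))\le\E(1_BV(t_1))+T[\Phi(\xi)]_T .
\]
The left side is bounded below in $T$. Indeed, $V\ge-C$ under (B1), while under (B2) we use $V\ge-C|u|$ and \eqref{mom}. Since $\int\Phi^-d\mu\le\liminf[\Phi(\xi)^-]_T$, we conclude that $\Phi$ is $\mu$-integrable and
\begin{equation}\label{pos}
\int\Phi\,d\mu\ge0 .
\end{equation}

\emph{Step 3: where $\mu$ is concentrated.} Let $G_I$ be the set of $\xi\in\mathcal C$ for which $u_i>0$ exactly when $i\in I$, and let $G=G_{\{1,\dots,n\}}$. Let $\mathcal E$ be the event that the path is not recurrent. We claim that
\begin{equation}\label{supp}
\mu(G_I\setminus F_I)=0\quad\text{for proper }I,\qquad \mu(G)\le\Pp(B\setminus\mathcal E).
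\end{equation}
Let $\xi_a$ be one of $u^d_{ij},u^D_{ij},u^Z_{ij}$. Then $\xi_a(t)\le(1+\ot)e^{\omega_{\ot}(t)}u_j(t)$. By \eqref{osc}, the relatively open set $\{\xi_a>(1+\ot)e^Nu_j\}$ has $\mu$-measure at most $C/N$. So $\mu(\xi_a>0,\,u_j=0)=0$, which is the first claim.

If $1/R<u_i(t)<R$ for all $i$ and $\omega_{\ot}(t)\le N$, then $u_t\in K_{Re^N}$. On $\mathcal E$ this fails for all large $t$. Therefore
\[
\mu(1/R<u_i<R\text{ for all }i)\le\Pp(B\setminus\mathcal E)+C/N .
\]
Letting $N,R\to\infty$ gives the second claim.

\emph{Step 4: averages on a face.} For proper $I$ we claim that
\begin{equation}\label{faceavg}
\int_{G_I}\ell_i\,d\mu=0\quad(i\in I),\qquad \int_{G_I}h\,d\mu\ge0\quad(h\in\mathcal H).
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$ put
\[
\chi_L(u)=\prod_{j\in I}\chi\Big(\frac{|\ln u_j|}L\Big)\prod_{j\notin I}\chi\Big(3+\frac{\ln u_j}L\Big).
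\]
This function extends smoothly to $[0,\infty)^n$, has compact support there, and tends pointwise to the indicator of $G_I$ as $L\to\infty$.

For $i\in I$ let $D_L(\xi)$ be the drift of the bounded process $\chi_L(u)\ln u_i$. It is continuous on $\mathcal C$, and $|D_L|\le C_L(1+|\xi|)$. Since $[D_L(\xi)]_T=O(1/T)$, we get $\int D_L\,d\mu=0$. The first and second derivatives of $\chi_L\ln u_i$ in the variables $\ln u_j$ are bounded uniformly in $L$, so $|D_L|\le C(1+|u|^2+|\xi|)$. For fixed $\xi$ and large $L$ we have $D_L(\xi)=1_{G_I}(\xi)\ell_i(\xi)$. Dominated convergence and \eqref{mubound} prove the first part of \eqref{faceavg}.

For the second part, write $\chi_L(t)=\chi_L(u(t))$ and note that
\[
\int_{G_I}h\,d\mu=\lim_{L\to\infty}\lim_{T\to\infty}[\chi_Lh(\xi)]_T .
\]
If $0\le v(t)\le\Delta$, then $|\chi_L(t)-\chi_L(t-v(t))|\le\min(1,C\omega_\Delta(t)/L)$. By H\"older's inequality and \eqref{osc},
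\begin{equation}\label{slow}
\big[\,|\chi_L(t)-\chi_L(t-v(t))|\,|Y(t)|\,\big]_T\le C_\Delta L^{-(1-1/\nu)}\,\big[|Y|^\nu\big]_T^{1/\nu}.
\end{equation}
So in $[\chi_Lu^d_{ij}]_T$ we may replace $\chi_L(t)$ by $\chi_L(t-\tau_{ij}(t))$ without changing the double limit. As $\chi_Lu_j$ is bounded and nonnegative, a change of variable gives
\[
\theta_{ij}\big[(\chi_Lu_j)(t-\tau_{ij}(t))\big]_T\le[\chi_Lu_j]_T+O(1/T).
\]
For a constant lag $v\in[0,\ot]$ we have $[(\chi_Lu_j)(t-v)]_T=[\chi_Lu_j]_T+O(1/T)$, uniformly in $v$. This settles constant delays, and integration against $e^{-\alpha_{ij}v}dv$ settles $u^D_{ij}$. Thus the claim holds for the functions (h1).

For $j$ as in (h2) we have $\rho_j>0$ and $u_jf_j\le u_j(\rho_j-a_{jj}u_j)\le\rho_j(\ou_j-u_j)$. So $e^{\rho_jt}(u_j-\ou_j)$ is a supermartingale. If $v(t)$ is $0$ or $\tau_{ij}(t)$, $\Delta>\ot$ and $t\ge t_1+\Delta$, then
\[
\E\big(u_j(t-v(t))\mid\mathcal F_{t-\Delta}\big)\le\ou_j+e^{-\rho_j(\Delta-\ot)}u_j(t-\Delta).
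\]
Multiply by $1_B\chi_L(t-\Delta)$, average, and use \eqref{slow} and \eqref{avg}. For the functions (h2) this gives $\int_{G_I}h\,d\mu\ge-Ce^{-\rho_j(\Delta-\ot)}$, with $C$ independent of $\Delta$. Letting $\Delta\to\infty$ completes the proof of \eqref{faceavg}.

\emph{Step 5: conclusion.} By \eqref{face}, \eqref{supp} and \eqref{faceavg}, we have $\int_{G_I}\Phi\,d\mu\le-\mu(G_I)$ for each proper $I$. With \eqref{pos}, \eqref{mubound} and H\"older's inequality, this gives
\[
\Pp(B)-\mu(G)\le\int_G\Phi^+d\mu\le C\mu(G)^{1-1/\nu}.
\]
Hence $\Pp(B)\le C\,\Pp(B\setminus\mathcal E)^{1-1/\nu}$ for every $B\in\bigcup_t\mathcal F_t$, with $C$ independent of $B$. Such events approximate $\mathcal E$ in probability, so $\Pp(\mathcal E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Global existence is contained in Lemma \ref{recur}, and global stability includes local stability by definition. Suppose that $u^*$ is locally stable, and let $\Omega_0=\{x(t)\to0\}$. Choose $\delta$ so that $\Omega_0$ has probability at least $1/2$ whenever $\|x_{t_0}\|\le\delta$. By Lemma \ref{access} and the strong Markov property,
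\[
\Pp(\Omega_0\mid\mathcal F_t)\ge c_R>0\qquad\text{on }\{u_t\in K_R\}.
\]
By L\'evy's zero-one law, the left side tends almost surely to the indicator of $\Omega_0$ as $t\to\infty$ through the rationals. By continuity, a recurrent path visits some $K_R$, with $R$ an integer, at arbitrarily large rational times. Thus almost every recurrent path belongs to $\Omega_0$, and Lemma \ref{recur} gives $\Pp(\Omega_0)=1$.

Under (L), Lemma \ref{local} gives local stability, and the same argument applies with $\Omega_0$ replaced by the event in \eqref{rate}.
\end{proof}

We next show that Theorem \ref{thm2} contains \cite[Theorem 2]{KG}, for singular as well as nonsingular $\sigma$. The hypothesis there is that all $\theta_{ij}>0$ and that a matrix $\Sigma$, built from positive $p_i,q_{ij},r_{ij},s_{ij}$, is negative definite. The quadratic form of $\Sigma$ is our $\Phi$ with $b_i=p_iu_i^*$, written in the coordinates $(x_j,\ x^d_{ij}-x_j,\ x^D_{ij}-\beta_{ij}x_j,\ x^Z_{ij})$.\footnote{In the block $\Sigma_4$ of \cite{KG} we read $e_3$ for the misprinted $e_2$, in agreement with formula (26) of that paper.} So the LMI says that, for some $\varepsilon>0$,
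\begin{equation}\label{KGLMI}
\Phi=\sum_ip_i\big[x_if_i+\tfrac12u_i^*(\sigma x)_i^2\big]+\Pi\le-\varepsilon|\xi-\xi^*|^2\qquad\text{on }\R^{n+3n^2}.
\end{equation}

\begin{thm}\label{thm3}
The hypotheses of \cite[Theorem 2]{KG} imply (A), (L) and the feasibility of the LMIs \eqref{LMI}, hence also (B). In particular, they imply \eqref{rate}.
\end{thm}

\begin{proof}
On the linear span of $F_I$ we have $|\xi-\xi^*|\ge\min_ju_j^*$. After the unknowns are multiplied by a large constant, \eqref{KGLMI} gives \eqref{LMI} with $k^I,h_I,N_I,N$ all zero.

Along a noise-free solution starting in $K_R$ we have $\dot V\le-\varepsilon|x|^2$, $V(t_0)\le C_R$ and $V\ge c|u|-C$. So $|u|$, $|\dot u|$ and $\int_{t_0}^\infty|x|^2dt$ are bounded in terms of $R$. Each interval $[t_0+k\ot,t_0+(k+1)\ot]$ containing a point with $|x|>\delta$ contributes at least $c(R,\delta)$ to this integral. The number of such intervals is therefore bounded, which proves (A).

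Finally, let $\tilde V=\sum p_iy_i^2/(2u_i^*)+W$, with $W$ evaluated along a solution $y$ of \eqref{lin}. By \eqref{KGLMI} its drift is at most $-\varepsilon|y|^2$. Also
\[
c|y(t)|^2\le\tilde V(t)\le C\Big(|y(t)|^2+\int_{t-\ot}^t|y(v)|^2dv\Big).
\]
It\^o's formula for $e^{c(t-t_0)}\tilde V$ with small $c$, and Fubini's theorem, give $\E|y(t)|^2\le Ce^{-c(t-t_0)}\|y_{t_0}\|^2$. This proves (L).
\end{proof}

\begin{rem}\label{rem1}
Evaluate \eqref{KGLMI} at $x_i=1$, $x^d_{ii}=\pm\theta_{ii}^{-1/2}$, with all other coordinates of $\xi-\xi^*$ zero. This gives \eqref{dom}. Theorem \ref{thm2} requires neither \eqref{dom} nor $\theta_{ij}>0$, as the examples below show. In exchange, \eqref{face} consists of $2^n-1$ inequalities. We do not claim that (B) is necessary for global stability.
\end{rem}

For one species, (B) can be replaced by an exact condition.

\begin{cor}\label{cor1}
Let $n=1$ and $\sigma\ne0$, with interaction coefficients of arbitrary sign and an arbitrary bounded measurable delay. Then $u^*$ is globally stable if and only if it is locally stable and $2\rho\ge(\sigma u^*)^2$. If this inequality and (L) hold, then so does \eqref{rate}.
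\end{cor}

\begin{proof}
For $\|u_t\|\le u^*/2$ we have $\ell(\xi)=\rho-\frac12(\sigma u^*)^2+O(\|u_t\|)$.

Suppose that $2\rho<(\sigma u^*)^2$. For some $\delta<u^*/2$, while $\|u_t\|\le\delta$ we have $\ell\le-c$, and the martingale $M$ in \eqref{log} satisfies $d\langle M\rangle\le C\,dt$. Start from $\varphi\equiv\delta/e$. By the exponential martingale inequality, $u$ reaches $\delta$ with probability at most $e^{-2c/C}<1$. So $u^*$ is not globally stable.

Now let $2\rho\ge(\sigma u^*)^2$. Condition (A) holds, and the proof of Theorem \ref{thm2} used (B) only to obtain recurrence. It therefore suffices to show that almost every path is recurrent. Theorem \ref{thm1} gives global existence, and it yields \eqref{osc} as in Step 1 above. Since $\ln^+\|u_t\|\le u(t)+\omega_{\ot}(t)$, Fatou's lemma gives $\liminf_{t\to\infty}\|u_t\|<\infty$ almost surely.

We show next that $\Pp(u(t)\to0)=0$. Let $\|u_{t_0}\|<\delta\le u^*/2$, and let $\zeta$ be the first time at which $u=\delta$. Before $\zeta$, the drift of $g(u)=-\ln u-\sqrt u$ is
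\[
-\ell-\sqrt u\,\big(\tfrac12\ell+\tfrac18\sigma^2x^2\big)\le C\|u_t\|-c\sqrt{u(t)} .
\]
The coefficients of $du/u$ are bounded before $\zeta$, so
\[
\E[\|u_t\|;\,t<\zeta]\le C\,\E[u(t-\ot);\,t-\ot<\zeta]\qquad(t\ge t_0+\ot).
\]
All these constants are independent of $\delta$. Consequently
\[
\E\int_{t_0}^{T\wedge\zeta}\|u_t\|\,dt\le\delta\ot+C\sqrt\delta\;\E\int_{t_0}^{T\wedge\zeta}\sqrt u\,dt .
\]
For small $\delta$, it follows that $\E g(u(T\wedge\zeta))$ is bounded above in $T$. Fatou's lemma gives $\Pp(\zeta=\infty,\ u(t)\to0)=0$. By the Markov property at integer times, $\Pp(u(t)\to0)=0$ for every solution.

Hence, for almost every path, there is an $R\ge1$ with $\liminf\|u_t\|<R$ and $\limsup u(t)>1/R$. Take any time $t$ with $\|u_t\|\le R$, and the first $t'\ge t$ with $u(t')\ge1/R$. Then $u_{t'}\in K_R$, so the path is recurrent.
\end{proof}

For several species and weak noise, the next result reaches the full stability range of the deterministic linearization. Its assumptions on $A,A^d,A^D$ hold, for instance, when these matrices are nonnegative and all $a_{ii}>0$.

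\begin{cor}\label{cor2}
Let the discrete delays be constant, and let $A^d,A^D$ be entrywise nonnegative. Suppose that there are positive diagonal matrices $P_0,D$ such that $v^TP_0Av>0$ for all nonzero $v\ge0$, and $D\tilde A+\tilde A^TD\succ0$. Suppose also that \eqref{lin} with $\sigma=0$ is exponentially stable. Then, for every nonsingular $\sigma$ of sufficiently small norm, $u^*$ is globally stable and \eqref{rate} holds.
\end{cor}

\begin{proof}
Condition (A) holds, and (L) follows from Lemma \ref{local}. To verify (B), put $b=Du^*$. All principal submatrices of $\tilde A$ are nonsingular. So for each proper $I$ there are vectors $v^I,k^I$, vanishing outside $I$, such that
\[
(\rho-\tilde Av^I)_i=0,\qquad \big(\tilde A^T(k^I-b)\big)_i=0\qquad(i\in I).
\]
For $u$ vanishing outside $I$, the function $(k^I-b)^T(\rho-\tilde Au)$ is constant. Evaluating it at $v^I\neq u^*$ gives the value
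\[
-(u^*-v^I)^TD\tilde A(u^*-v^I)=:-\delta_I<0 .
\]
Take $h_I=(k^I-b)^T(\rho-\tilde Au-f(\xi))$, which lies in $\mathcal H$ by (h1). Let $p_i=\varepsilon(P_0)_{ii}$, $q_{ij}=r_{ij}=\varepsilon^2$, $s_{ij}=0$, and let $\sigma$ have norm at most $\varepsilon$. The left side of \eqref{face} is then at most
\[
-\delta_I+\varepsilon(C-c|u|^2)+C\varepsilon^2(1+|u|^2)\qquad\text{on }F_I .
\]
On $\mathcal C$, the quadratic part of $\Phi$ is at most $(-c\varepsilon+C\varepsilon^2)|u|^2-c\varepsilon^2|(u^d,u^D,u^Z)|^2$. For small $\varepsilon$ we obtain (B1) and, after rescaling the unknowns, \eqref{face}.
\end{proof}

\section{Numerical examples}

\textbf{Example 1.} We return to the three species model of \cite[Example 1]{KG}, where $\alpha_{ij}=2$ and
{\footnotesize
\begin{gather*}
A=\begin{bmatrix}2&1&0\\0.5&2.5&0.5\\0&1&2.5\end{bmatrix},\qquad
A^d=\begin{bmatrix}0.5&0.2&0.1\\0.4&0.6&0\\0.1&0&0.8\end{bmatrix},\\
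A^D=\lambda_1\begin{bmatrix}0.4&0.5&0\\0.2&1&0.1\\0.1&0.1&0.5\end{bmatrix},\qquad
\sigma=\lambda_2\begin{bmatrix}0.2&0.05&0\\0.15&0.1&0\\0&0&0.2\end{bmatrix}.
\end{gather*}}%
For $\lambda_1\in\{0.5,1\}$, $\lambda_2\in\{1,2\}$ and derivative bounds up to $0.6515$, the admissible delay bounds reported there range from $3.5225$ down to $0.0017$, and one case is infeasible. The equilibrium is not specified in \cite{KG}; we take $u^*=(1,1,1)^T$. We show that \emph{for $0\le\lambda_1\le1$ and $0<\lambda_2\le2$, this equilibrium is globally stable and \eqref{rate} holds for all bounds $\ot_{ij}$ and all measurable delays.}

The matrix $\sigma$ is nonsingular and satisfies \eqref{N}, and $A^d$ is nonnegative. So (A) and (B2) hold. Since $\beta_{ij}\le1/2$, we have $\ou\le(2.125,\,2.06,\,1.9)^T$, and the numbers
\[
\rho_i-\sum_{j\ne i}\tilde a_{ij}\ou_j=\tilde a_{ii}-\sum_{j\ne i}\tilde a_{ij}(\ou_j-1),\qquad i=1,2,3,
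\]
are at least $0.87$, $1.48$ and $2.01$, respectively. Take $b_i=k_i^I=1$, $p_j=0.15/a_{jj}$ and $q_{ij}=r_{ij}=s_{ij}=0$. Using $|\sigma x|^2\le0.3|x|^2$, we get on $F_I$
\begin{align*}
\Phi+\sum_{i\in I}\ell_i&\le0.15\sum_j\big[u_j(\ou_j-u_j)+(u_j-1)^2\big]-\sum_{i\notin I}f_i\\
&\le0.15\sum_j(1+0.125u_j)-\sum_{i\notin I}f_i .
\end{align*}
All variables have nonnegative coefficients in the last expression. Adding a suitable $h_I\in\mathcal H$ replaces $u_j,u^d_{ij},u^D_{ij}$, $j\in I$, by $\ou_j,\ou_j,\beta_{ij}\ou_j$. The result is at most $0.57-0.87<0$, so \eqref{face} holds after rescaling.

It remains to check (L). Put $z_i=y_i/v_i$ with $v=(1,\,0.86,\,0.69)^T$. Let $t\ge t_0+\ot$, and suppose that $\E z_j^2\le1$ on $[t-2\ot,t]$ for all $j$. On $[t-\ot,t]$ equation \eqref{lin} reads
\[
dz_i=(-a_{ii}z_i-a^D_{ii}z^D_{ii}+X_i)\,dt+Y_i\,dw_i .
\]
For $i=1,2,3$, the $L^2$ norms of $X_i$ are at most $1.82,\,2.21,\,2.33$, and those of $Y_i$ are at most $0.49,\,0.55,\,0.4$. Variation of constants gives, for $0\le s\le\ot$,
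\[
\|z_i(t)-e^{-a_{ii}s}z_i(t-s)\|_{L^2}\le1.09(1-e^{-a_{ii}s})+0.25 .
\]
If $\E z_i(t)^2=1$, it follows that $\E[z_i(t)z_i(t-s)]\ge1.09-0.34e^{2.5s}$. We use this bound for $s\le1/2$, and the bound $-1$ for $s>1/2$. The resulting lower bound decreases in $s$. Hence, whatever $\ot_{ii}$ is,
\[
\E[z_i(t)z^D_{ii}(t)]\ge\min\big\{0,\ 0.545(1-e^{-1})-0.68(e^{1/4}-1)-0.5e^{-1}\big\}>-0.04 .
\]
Therefore
\[
\tfrac12\tfrac d{dt}\E z_i^2\le-a_{ii}+0.04a^D_{ii}+\|X_i\|_{L^2}+\tfrac12\|Y_i\|_{L^2}^2<-0.04 .
\]
These estimates depend continuously on $\E z_i(t)^2$. By homogeneity there is thus an $\varepsilon>0$ such that, for almost every $t\ge t_0+\ot$,
\[
\E z_i(t)^2\ge(1-\varepsilon)\max_j\max_{[t-2\ot,t]}\E z_j^2\quad\Longrightarrow\quad\tfrac d{dt}\E z_i(t)^2\le-0.04\,\E z_i(t)^2 .
\]
We finish by Razumikhin's argument. Choose $c\in(0,0.04)$ with $e^{-2c\ot}>1-\varepsilon$. Choose $C$ such that $Ce^{-c(t-t_0)}\|z_{t_0}\|^2$ exceeds all $\E z_j(t)^2$ up to time $t_0+\ot$. The implication above excludes a first crossing of this bound. So (L) holds, and Theorem \ref{thm2} applies.

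\medskip
\textbf{Example 2.} The following two equations violate \eqref{dom}. The first is the Hutchinson-Wright equation with noise,
\[
du=u\{\rho\,[1-u(t-\tau)]\,dt+\sigma(u-1)\,dw\},\qquad 0<\rho\tau<\pi/2 .
\]
The fundamental solution $r$ of $\dot y=-\rho y(t-\tau)$ decays exponentially, and $\int_0^\infty r^2dt=(1+\sin\rho\tau)/(2\rho\cos\rho\tau)$ (see \cite{KM}). The solutions of \eqref{lin} satisfy the renewal equation $\E y^2=\hat y^2+\sigma^2r^2*\E y^2$, where $\hat y$ is the noise-free solution. Hence (L) holds if $\sigma^2\int_0^\infty r^2dt<1$, and this inequality implies $\sigma^2<2\rho$. Corollary \ref{cor1} gives global stability and \eqref{rate} whenever
\[
0<\sigma^2<\frac{2\rho\cos\rho\tau}{1+\sin\rho\tau}.
\]
For $\sigma=0$, global attractivity in this range of $\rho\tau$ is Wright's conjecture, whose proof was completed with computer assistance in \cite{BJ}. Our argument neither uses nor implies that result.

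The second equation is
\[
du=u\{[1+u(t)-2u(t-\tfrac12)]\,dt+\sigma(u-1)\,dw\}.
\]
Its noise-free linearization $\dot y=y-2y(t-\frac12)$ is exponentially stable, because $\frac12$ is below the critical delay $\pi/(3\sqrt3)$. By Lemma \ref{local} and Corollary \ref{cor1}, $u^*=1$ is globally stable for all sufficiently small $\sigma\ne0$. For $\sigma=0$ it is not, because of the blow-up phenomenon studied in \cite{GNR}. Indeed, if $\varphi\le\frac12$ on $[-\frac12,-\frac14]$ and $\varphi(0)=5$, then $\dot u\ge u^2$ for $t\le\frac14$, so the solution explodes by time $\frac15$. This example is therefore out of reach of any criterion which, like \eqref{KGLMI}, remains satisfied when $\sigma$ is replaced by zero.

\end{document}
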